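\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A Coding Theorem for Path-Space Discrepancy in Diffusion Models of Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
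This paper determines the least path-space Kullback--Leibler (KL) divergence of an $N$-step Gaussian diffusion model for discrete data when the embedding, the noise schedule, and the denoiser are all optimized. We consider finite sources with large entropy $H$ and surprisal variance $\cO(H)$, deterministic embeddings in $L\ge H$ dimensions, matrix-valued schedules fixed in advance, and the ancestral sampler with posterior variance. The data must be decodable from the final latent state with a prescribed error probability. The minimum is shown to be $\Theta((H^2/L+\sqrt H)/N)$, uniformly in $N$ and $L$. The first term is the discrepancy of a Gaussian source. The second is a dispersion floor that persists in every dimension. For fixed $N$, we obtain the exact leading constant both for $L\ll H^{3/2}$ and for $L\gg H^{3/2}$. In the latter regime, a probit law schedule is asymptotically optimal as the number of steps grows. For scalar schedules, polynomially bounded signal-to-noise ratio, and inverse-logarithmic decoding error, the dispersion floor extends, up to logarithms, to all state-independent reverse covariances. In contrast, a state-dependent matrix schedule on a one-hot embedding attains divergence $\cO(\log H)$ in $\cO(\log H)$ steps.
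\end{abstract}

\section{Introduction}

Diffusion models (DMs)~\cite{sohl,ho,vdm} generate data by reversing a gradual Gaussian corruption. Besides continuous signals, they are applied to discrete data such as text, which are first embedded in a Euclidean space~\cite{dlm,plaid}. Their cost is measured by the number $N$ of denoising steps. Their quality as likelihood models is measured by the KL divergence between the path measures of the forward process and of the sampler. With an ideal final decoder, this divergence is the amount by which the variational code length exceeds the source entropy.

Three components can be designed to reduce the divergence: the embedding, the noise schedule, and the denoiser. Schedules may be learned and may be anisotropic~\cite{vdm,mulan,liu}. Sun, Poor, and Zhang~\cite{spz} studied schedule design for Gaussian sources and derived a tangent law for the deterministic sampler. For a stochastic sampler, they also identified the Gaussian source as the asymptotic minimizer of the path-space divergence among sources with a given covariance. That comparison holds the schedule and the covariance fixed and lets the step size vanish. It leaves open the limit that applies to a given source and a given $N$ once everything has been optimized.

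Several bounds are available for a given embedding. Reeves and Pfister~\cite{rp} expressed the path-space divergence through the minimum mean squared error (MMSE). Aghapour and Bayraktar~\cite{ab} and Wainwright~\cite{wai} obtained upper bounds of order $H/N$, up to logarithms, for sources of entropy $H$. On the converse side, Akhtar \emph{et al.}~\cite{akh} proved an $\Omega(1/N)$ rate for isotropic reverse covariances, and Xun and Price~\cite{xp} proved worst-case query lower bounds for approximate scores. These results do not say whether a good embedding, in a sufficiently high dimension, could remove the growth with $H$.

In this paper, we solve the joint design problem for the ancestral sampler with posterior variance and schedules fixed in advance. Suppose that the surprisal of the source has variance $\cO(H)$ and that the data must be decodable from the final state with error probability at most $\delta$. For large $H$, every $N\ge1$, and every embedding dimension $L\ge H$, the least divergence is
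\[
D^\star=\Theta\!\left(\frac1N\Big(\frac{H^2}{L}+\sqrt H\Big)\right).
\]
Thus the Gaussian setting gives the correct order up to $L\approx H^{3/2}$. Beyond that point a non-Gaussian effect dominates, and bounded divergence requires order $\sqrt H$ steps in every dimension. There we find the exact constant for each fixed $N$. Taking $H\to\infty$, then $N\to\infty$, and then $\delta\to0$ gives $ND^\star/\sqrt H\to2\sqrt\pi$.

The converse rests on two results. The first shows that any anisotropic step costs at least as much as a radial step making the same progress. Progress is measured by a matrix version of the denoising growth complexity of~\cite{wai}. The second is a sharp bound of order $H^{3/2}$ on the slope of the MMSE. The closest earlier bounds depend on the dimension: order $L^2$ by Dytso \emph{et al.}~\cite{dyt}, and the sharp order $L^{3/2}$ by Gao and Jiao~\cite{gj}. A dimension-free bound is essential when the embedding is free.

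Achievability uses random coding and soft covering~\cite{hv}. Random codebooks, which are hard instances in~\cite{xp}, turn out to be the best embeddings for our criterion. The two terms of $D^\star$ also have relatives in communication theory: the square-root law of covert communication~\cite{bash}, and the second-order term in the minimum energy needed to send a message without feedback~\cite{ppv}. The latter is close to our case $N=1$. For $N>1$, energy is charged only relative to a prediction formed from earlier outputs, which calls for a different converse.

Finally, we examine two assumptions of the model. For scalar schedules, under restrictions on the signal-to-noise ratio (SNR) and the decoding error, the $\sqrt H$ floor survives any state-independent reverse covariance up to logarithms. State-dependent matrix schedules remove it. All our lower bounds concern path measures rather than terminal marginals, and no computational efficiency is claimed for the constructions.

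Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:conv} proves the converse bounds. Section~\ref{sec:code} presents the coding theorem and the probit law. Section~\ref{sec:ext} treats other covariances and state-dependent schedules, and Section~\ref{sec:con} concludes.

\textit{Notation:} Logarithms are natural and $a_+=\max(a,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Gaussian isoperimetric function is $\cU=\varphi\circ\Phi^{-1}$; it is continuous and concave on $[0,1]$ and vanishes at both ends. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Unless stated otherwise, asymptotics refer to $H\to\infty$. Implied constants depend only on the parameters $\nu$ and $\delta$ below, and on $N$ where $N$ is declared fixed.

\section{Preliminaries}\label{sec:pre}

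This section formulates the design problem and collects the facts about Gaussian channels that we use.

\subsection{Basics of Diffusion Models for Discrete Data}

Let $W$ have a positive probability mass function $p$ on a finite set. Write $\imath=-\log p(W)$ and $H=\E\,\imath$. Throughout, we assume for a fixed $\nu\ge0$ that
\begin{equation}\label{eq:var}
\operatorname{Var}(\imath)\le\nu H .
\end{equation}
This holds for uniform sources, and for blocks from a fixed memoryless or irreducible finite Markov source of positive entropy rate.

An \emph{embedding} is a map $w\mapsto\bx(w)\in\mathbb R^L$, and we write $\bx=\bx(W)$. A noisy state $\boldsymbol\alpha\bx+\boldsymbol\sigma\boldsymbol\epsilon$ has SNR matrix $\bG=\boldsymbol\alpha^\top(\boldsymbol\sigma\boldsymbol\sigma^\top)^{-1}\boldsymbol\alpha$. Multiplying it by $\boldsymbol\alpha^\top(\boldsymbol\sigma\boldsymbol\sigma^\top)^{-1}$ gives a sufficient statistic $\by$ with conditional law $\cN(\bG\bx,\bG)$.

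We index steps from noise to data. A \emph{schedule} is a deterministic sequence $\mathbf0=\bG_0\preceq\dots\preceq\bG_N$, not necessarily commuting. It is \emph{scalar} if $\bG_j=\gamma_j\bI$. With $\bD_j=\bG_j-\bG_{j-1}$, the Markov forward process has the joint law of
\begin{equation}\label{eq:fwd}
\by_0=\mathbf0,\qquad \by_j=\by_{j-1}+\bD_j\bx+\bD_j^{1/2}\bz_j,
\end{equation}
where the $\bz_j$ are independent standard Gaussian vectors. The ancestral sampler with posterior variance~\cite{ho,vdm} replaces $\bx$ in step $j$ by a denoiser output $\hat\bx_j(\by_{j-1})$. Its first step plays the role of the Gaussian prior. A \emph{design} consists of an embedding, a schedule, and denoisers.

Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of $(\by_1,\dots,\by_N)$ under \eqref{eq:fwd} and under the sampler. The chain rule and the sufficiency of $\by_N$ give, as in~\cite{rp},
\begin{equation}\label{eq:D}
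D:=D_{\rm KL}(\mathbb P\,\|\,\hat{\mathbb P})=\frac12\sum_{j=1}^N\E\big\|\bD_j^{1/2}(\bx-\hat\bx_j)\big\|^2-I(W;\by_N).
\end{equation}
With the Bayes decoder, the expected negative evidence lower bound equals $H+D$.

A design is \emph{$\delta$-decodable} if some $\hat W(\by_N)$ satisfies $\Pr(\hat W\ne W)\le\delta$. Without this requirement, the final decoder could generate the data by itself. For fixed $\delta\in(0,1)$, define
\[
D^\star(N,L,\delta):=\inf\{D:\ \text{the design has $N$ steps, dimension $L$, and is $\delta$-decodable}\}.
\]

\subsection{Gaussian Channel and Its Basic Properties}

For an observation $\by$ at SNR $\bG$, let $\bC=\operatorname{Cov}(\bx\mid\by)$, and define
\[
F(\bG)=I(W;\by),\qquad \bK(\bG)=\E\,\bC,\qquad V(\bG)=\E\tr\big((\bG\bC)^2\big).
\]
We use the following known facts~\cite{gsv,pp,rpd}. The function $F$ is concave with gradient $\bK/2$. The matrix $\bK$ is nonincreasing in the L\"owner order. Moreover, $t^2\frac{d^2}{dt^2}F(t\bG)=-V(t\bG)/2$ for $t>0$. As $\bx$ takes finitely many values, these facts extend to singular $\bG$ by continuity.

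Our measure of progress is
\begin{equation}\label{eq:J}
J(\bG):=F(\bG)-\tfrac12\tr(\bG\bK(\bG)),\qquad t\frac{d}{dt}J(t\bG)=\tfrac12V(t\bG).
\end{equation}
It satisfies $0\le J\le F\le H$. Concavity of $F$ states that, for all $\bG,\bG'\succeq\mathbf0$,
\begin{equation}\label{eq:tangent}
F(\bG')\le J(\bG)+\tfrac12\tr(\bG'\bK(\bG)).
\end{equation}
Posterior means minimize \eqref{eq:D}. For them, $D=\sum_jD_j$ with
\begin{equation}\label{eq:Dj}
D_j=\tfrac12\tr(\bD_j\bK(\bG_{j-1}))-F(\bG_j)+F(\bG_{j-1}).
\end{equation}

The information density is $i=\imath+\log p(W\mid\by)\le\imath$, and $\E\,i=F$. For any decoder and any $\beta>0$, the probability that it is correct while $p(W\mid\by)<\beta$ is at most $\beta$. Hence $\delta$-decodability implies
\begin{equation}\label{eq:dec}
\Pr\big(p(W\mid\by_N)\ge\beta\big)\ge1-\delta-\beta .
\end{equation}

\section{Converse Analysis under Arbitrary Embeddings and Schedules}\label{sec:conv}

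We derive two lower bounds on $D$. The first depends on the dimension, whereas the second does not.

\subsection{Gaussian Floor}

Define $\Psi_n(r)=\frac n2(e^{2r/n}-1)-r$, so that $\Psi_n(r)\ge r^2/n$ for $r\ge0$. By \eqref{eq:D}, $\Psi_{NL}(r)$ is the divergence for a white Gaussian source when $1+\gamma_j$ is geometric and the final mutual information is $r$.

\begin{proposition}[Gaussian Floor]\label{prop:gauss}
Every design satisfies $D\ge\Psi_{NL}(F(\bG_N))$. If $N$ is fixed and $H\le L=o(H^{3/2})$, then every $\delta$-decodable design satisfies $D\ge(1-\delta-o(1))\Psi_{NL}(H)$.
\end{proposition}

\textit{Proof sketch:} The maximum entropy principle limits the information carried by prediction errors of a given energy. A pointwise version, applied on the event of successful decoding, gives the second bound. The full proof is in Appendix~\ref{app:gauss}.

\subsection{Dispersion Floor}

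The Gaussian floor vanishes as $L\to\infty$. To obtain a dimension-free bound, we first compare an arbitrary step with the ray through its endpoint. Write $J_j=J(\bG_j)$.

\begin{proposition}[Radial Comparison]\label{prop:radial}
For every schedule, $J_{j-1}\le J_j$ and
\begin{equation}\label{eq:radial}
D_j\ge\int_1^\infty\big(J(\bG_j/u)-J_{j-1}\big)_+\,du .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:tangent} at $\bG_j$ and the monotonicity of $\bK$,
\[
F(\bG_{j-1})\le J_j+\tfrac12\tr(\bG_{j-1}\bK(\bG_{j-1})),
\]
which is the first claim. Next, \eqref{eq:Dj} can be written as $\frac12\tr(\bG_j\bK(\bG_{j-1}))=D_j+F(\bG_j)-J_{j-1}$. Applying \eqref{eq:tangent} at $\bG_{j-1}$ with $\bG'=\bG_j/a$, $a\ge1$, therefore gives
\[
D_j\ge aF(\bG_j/a)-F(\bG_j)-(a-1)J_{j-1}=\int_1^a\big(J(\bG_j/u)-J_{j-1}\big)\,du .
\]
The integrand is nonincreasing by \eqref{eq:J}. Taking the supremum over $a$ proves \eqref{eq:radial}.
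\end{proof}

A step can thus make substantial progress cheaply only if $J$ rises abruptly along a ray. The next result limits how abrupt this can be.

\begin{proposition}[Width of the Decoding Transition]\label{prop:width}
There is $\eta>0$, depending only on $(\nu,H)$ and tending to zero as $H\to\infty$, such that for every dimension, embedding, and $\bG\succeq\mathbf0$,
\begin{equation}\label{eq:width}
V(\bG)\le\sqrt2\,H^{3/2}\big[\,\cU(J(\bG)/H)+\eta\,\big].
\end{equation}
Furthermore, every $\delta$-decodable design satisfies
\begin{equation}\label{eq:end}
J(\bG_N)\ge(1-\delta)H-\cO(H^{7/8}),
\end{equation}
with an implied constant depending only on $\nu$.
\end{proposition}

\textit{Proof sketch:} We write $J$ as the mean of a random variable $G$ that essentially lies in $[0,H]$. Gaussian integration by parts bounds $V$, to leading order, by $\E[GM]$. Here $M$ is the martingale part of the information density, and its quadratic variation is essentially at most $2H$. Optimizing under these constraints produces $\cU$. The full proof is in Appendix~\ref{app:width}.

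Let $s_\delta=\Phi^{-1}(1-\delta)$. With $s_0=-\infty$, define
\begin{equation}\label{eq:kappa}
\kappa_N(\delta):=\inf_{s_1\le\dots\le s_N=s_\delta}\ \sum_{j=1}^N\int_{s_{j-1}}^{s_j}\big(\Phi(s)-\Phi(s_{j-1})\big)\,ds .
\end{equation}

\begin{theorem}[Dispersion Floor]\label{thm:floor}
Under \eqref{eq:var}, every $\delta$-decodable design satisfies
\[
D\ge\big((1-\delta)^2-o(1)\big)\frac{\sqrt{H/2}}{N}
\qquad\text{and}\qquad
D\ge\big(\kappa_N(\delta)-o(1)\big)\sqrt{2H}.
\]
Both $o(1)$ terms are uniform in $N$, $L$, and the design.
\end{theorem}

\begin{proof}
Put $q_j=J_j/H$ and $q(u)=J(\bG_j/u)/H$. As $u$ runs from $1$ to $\infty$, $q(u)$ decreases from $q_j$ to $0$. By \eqref{eq:J} and \eqref{eq:width},
\[
|q'(u)|\le\sqrt{H/2}\,\big[\cU(q(u))+\eta\big].
\]
Changing variables in \eqref{eq:radial} and summing over $j$ yields
\begin{equation}\label{eq:master}
D\ge\sqrt{2H}\sum_{j=1}^N\int_{q_{j-1}}^{q_j}\frac{q-q_{j-1}}{\cU(q)+\eta}\,dq ,
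\end{equation}
where $q_0=0$ and $q_N\ge1-\delta-o(1)$ by \eqref{eq:end}. For large $H$ we have $\cU+\eta\le1$. The sum is then at least $\frac12\sum_j(q_j-q_{j-1})^2\ge q_N^2/(2N)$, which proves the first bound.

For the second bound, replace each $q_j$ by $\min(q_j,1-\delta)$. This can only decrease the sum. By concavity, $q/\cU(q)$ is bounded on $(0,1-\delta]$. Removing $\eta$ therefore changes the sum by at most
\[
\int_0^{1-\delta}q\Big(\frac1{\cU(q)}-\frac1{\cU(q)+\eta}\Big)dq=o(1),
\]
and raising $q_N$ to $1-\delta$ changes it by $o(1)$. The substitution $q=\Phi(s)$ now gives the objective in \eqref{eq:kappa}.
\end{proof}

Since $L$ is unrestricted, Theorem~\ref{thm:floor} also covers models that observe a different nonlinear function of $W$ at each step. One stacks these functions into a single embedding and reveals one block per step.

\section{Coding Theorem and Probit Law}\label{sec:code}

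We now show that the two floors are the only obstructions, and that scalar schedules suffice once the embedding is chosen well.

\subsection{Minimum Discrepancy}

\begin{proposition}[Random Embeddings]\label{prop:ach}
For large $H$ and $L\ge H$, there are $\delta$-decodable designs with scalar schedules attaining each of the following:
\begin{enumerate}
\item[(a)] $D=\cO((H^2/L+\sqrt H)/N)$, for any $N\ge1$;
\item[(b)] $D\le(1-\delta+o(1))\Psi_{NL}(H)$, for fixed $N$ and $L=o(H^{3/2})$;
\item[(c)] $D\le(\kappa_N(\delta)+o(1))\sqrt{2H}$, for fixed $N$ and $L/H^{3/2}\to\infty$.
\end{enumerate}
\end{proposition}

\textit{Proof sketch:} A Gaussian random embedding behaves like a Gaussian source until the information density reaches the surprisal. This happens within a window of about $\sqrt H$ nats, where the grid is refined. In (c), each message receives energy proportional to its surprisal, which removes the fluctuations of the source. The full proof is in Appendix~\ref{app:ach}.

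\begin{theorem}[Coding Theorem]\label{thm:main}
Fix $\nu\ge0$ and $\delta\in(0,1)$. For every source satisfying \eqref{eq:var} with $H$ sufficiently large, uniformly over $N\ge1$ and $L\ge H$,
\begin{equation}\label{eq:order}
D^\star(N,L,\delta)=\Theta\!\left(\frac{H^2}{NL}+\frac{\sqrt H}{N}\right).
\end{equation}
Furthermore, for fixed $N$ and $H\to\infty$,
\begin{equation}\label{eq:exact}
D^\star(N,L,\delta)=(1+o(1))\times
\begin{cases}
(1-\delta)\,\Psi_{NL}(H), & H\le L=o(H^{3/2}),\\
\kappa_N(\delta)\sqrt{2H}, & L/H^{3/2}\to\infty .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:end}, $F(\bG_N)\ge(1-\delta-o(1))H$. The first bounds of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:floor} then give the lower bound in \eqref{eq:order}. Their second bounds give the lower bounds in \eqref{eq:exact}. Here $\kappa_N(\delta)>0$, since $\cU\le1$ implies $\kappa_N(\delta)\ge(1-\delta)^2/(2N)$. Proposition~\ref{prop:ach} gives the three matching upper bounds.
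\end{proof}

The leading terms in \eqref{eq:exact} depend on the source only through its entropy. In particular, the surprisal variance does not enter, although its square root may have the same order $\sqrt H$ as the floor.

\subsection{Probit Law}

In the construction for $L/H^{3/2}\to\infty$, the point $s_j$ in \eqref{eq:kappa} corresponds to mean signal energy $\frac12\gamma_j\E\|\bx\|^2=H+s_j\sqrt{2H}+\cO(1)$, averaged over the random embedding. Choosing these points resembles choosing a few decoding times in a stop-feedback code~\cite{yke}. For many steps there is an explicit solution, which plays the role of the tangent law of~\cite{spz}.

\begin{corollary}[Probit Law]
For fixed $\delta$, $\lim_{N\to\infty}N\kappa_N(\delta)=\sqrt{2\pi}\,\Phi(s_\delta/\sqrt2)^2$. The limit is attained by
\begin{equation}\label{eq:probit}
s_j=\sqrt2\,\Phi^{-1}\!\Big(\frac jN\,\Phi\big(s_\delta/\sqrt2\big)\Big).
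\end{equation}
Consequently, if $L/H^{3/2}\to\infty$, then $\lim_{\delta\to0}\lim_{N\to\infty}\lim_{H\to\infty}ND^\star/\sqrt H=2\sqrt\pi$.
\end{corollary}

\begin{proof}
A cell $[a,b]$ contributes $\int_a^b(b-s)\varphi(s)\,ds$ to \eqref{eq:kappa}. Let
\[
S=\int_{-\infty}^{s_\delta}\sqrt{\varphi}=(8\pi)^{1/4}\,\Phi(s_\delta/\sqrt2).
\]
If $b\le0$, then $\varphi$ increases on the cell, so the contribution is at most $\frac12(\int_a^b\sqrt\varphi)^2$. For shrinking cells in a compact interval, it equals $(\frac12+o(1))(\int_a^b\sqrt\varphi)^2$. Each cell of \eqref{eq:probit} has $\int_a^b\sqrt\varphi=S/N$, so the total is at most $(1+o(1))S^2/(2N)$.

Conversely, if the total tends to zero, then the mesh on any fixed interval $[-R,s_\delta]$ tends to zero. The Cauchy--Schwarz inequality bounds the total below by $(1-o(1))(\int_{-R}^{s_\delta}\sqrt\varphi)^2/(2N)$. Let $R\to\infty$. The last claim follows from \eqref{eq:exact}.
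\end{proof}

\section{Other Reverse Covariances and State-Dependent Schedules}\label{sec:ext}

Many samplers use a variance other than the posterior one. Examples include the larger variance of~\cite{ho}, the optimized variance of~\cite{bao}, and the frozen noise predictor of~\cite{spz}. Their kernels are Gaussian with state-independent covariances. We keep the notation $D$ for the path-space divergence of such a sampler on the grid.

\begin{theorem}\label{thm:cov}
Assume \eqref{eq:var}. Consider any embedding, any scalar schedule, and any Gaussian reverse kernels with arbitrary means and state-independent covariance matrices. Let $\Lambda=\log(e+\gamma_N\tr\operatorname{Cov}(\bx))$. Suppose that $\Lambda\le H^{1/10}$ and that $W$ is decodable from $\by_N$ with error probability at most $1/(4\Lambda)$. Then, for large $H$,
\[
D\ge\frac{c\sqrt H}{N\Lambda^2},
\]
where $c>0$ depends only on $\nu$.
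\end{theorem}

\begin{proof}
Let $\rho(\gamma)=\frac\gamma2\tr\bK(\gamma\bI)=F(\gamma\bI)-J(\gamma\bI)$, and let $\gamma^\circ$ maximize $\rho$ on $[0,\gamma_N]$. Since $\rho(\gamma)\le\frac\gamma2\tr\operatorname{Cov}(\bx)$,
\[
F(\gamma_N\bI)=\int_0^{\gamma_N}\rho(\gamma)\frac{d\gamma}\gamma\le\frac12+\Lambda\rho(\gamma^\circ).
\]
By \eqref{eq:end}, $F(\gamma_N\bI)\ge\frac34H-\cO(H^{7/8})$ and $\rho(\gamma_N)\le H/(4\Lambda)+\cO(H^{7/8})$. Hence
\begin{equation}\label{eq:drop}
\rho(\gamma^\circ)-\rho(\gamma_N)\ge H/(3\Lambda).
\end{equation}

In step $j$, write $\bK=\bK(\gamma_{j-1}\bI)$. The best admissible kernel matches the conditional mean and the average conditional covariance. Its cost is
\[
\tfrac12\log\det\big(\bI+(\gamma_j-\gamma_{j-1})\bK\big)-F(\gamma_j\bI)+F(\gamma_{j-1}\bI)
=\int_{\gamma_{j-1}}^{\gamma_j}(\rho_G-\rho)\frac{d\gamma}\gamma,
\]
where $\rho_G(\gamma)=\frac\gamma2\tr[\bK(\bI+(\gamma-\gamma_{j-1})\bK)^{-1}]$. Linear estimation of the residual shows that $\rho_G\ge\rho$. Also, $\rho_G$ is nondecreasing because $\gamma_{j-1}\bK\preceq\bI$.

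For each step with $\gamma_j>\gamma^\circ$, let $a=\max(\gamma^\circ,\gamma_{j-1})$ and $d_j=(\rho(a)-\rho(\gamma_j))_+$. On $[a,\gamma_j]$ we have $\rho_G-\rho\ge(\rho(a)-\rho)_+$. By \eqref{eq:J} and \eqref{eq:width}, $d\rho/d\log\gamma=\rho-V/2\ge-H^{3/2}$ for large $H$. The step therefore costs at least $d_j^2/(2H^{3/2})$. Summing and applying the Cauchy--Schwarz inequality with \eqref{eq:drop} completes the proof.
\end{proof}

Some restriction on the SNR is necessary here. Let $W$ be uniform on $\{1,\dots,M\}$, let $\bx(w)=w\in\mathbb R$, and take one step to a large constant $\gamma_1$. Then $W$ is decodable with small error and $H(W\mid\by_1)=\cO(1)$. A variance-matched kernel has $D\le\frac12\log(1+\gamma_1M^2)-\log M+\cO(1)=\cO(1)$, while $\Lambda\approx2H$.

We next let $\bD_j$ depend on the earlier states, in both \eqref{eq:fwd} and the sampler. The denoiser may then use the whole past. This amounts to giving the encoder feedback, which also improves the second-order energy in~\cite{ppv}.

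\begin{proposition}[State-Dependent Schedules]
For every finite source with $H\ge2$, the one-hot embedding admits a $\delta$-decodable state-dependent diagonal schedule with $N=\cO(\log H)$ and $D=\cO(\log H)$.
\end{proposition}

\begin{proof}
For the one-hot embedding, the optimal denoiser outputs the current posterior $\pi$. Choose $\bD_j=\operatorname{diag}(\frac12\log\frac1{\pi(w)})$. The conditional law of $\bD_j^{1/2}\bx+\bz_j$ has density $\sum_w\pi(w)\ell_w$ relative to $\cN(\mathbf0,\bI)$. Under the latter law, the likelihood ratios $\ell_w$ are independent, with mean $1$ and second moment $\pi(w)^{-1/2}$. The KL divergence between the two laws is thus at most $\log(1+\sum_w\pi(w)^{3/2})\le\log2$. Centering the kernel at the posterior mean only lowers this cost.

Let $H_j$ be the conditional entropy of $W$ after $j$ steps. The mean energy of step $j$ is $H_{j-1}/4$, so $H_j\le\frac34H_{j-1}+\log2$. After $\lceil\log_{4/3}H\rceil$ steps, $H_j<4$.

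Finish with $\bD=a\bI$, at cost at most $a/2$. Decode to a message with $\log\ell_w>\log\frac1{\pi(w)}+a/8$. A wrong message passes with probability at most $e^{-a/8}$. For the true message, $\log\ell_W\sim\cN(a/2,a)$ and $\E\log\frac1{\pi(W)}<4$, so it fails with probability $\cO(1/a)$. Choose $a$ large in terms of $\delta$.
\end{proof}

\section{Conclusion}\label{sec:con}

For the ancestral sampler with posterior variance and schedules fixed in advance, we have determined the least path-space discrepancy attainable for a discrete source with surprisal variance $\cO(H)$ in dimension $L\ge H$. A Gaussian floor governs dimensions below $H^{3/2}$, and a dispersion floor governs all larger ones. Random embeddings with scalar schedules attain both. Three questions remain open: the exact constant when $L$ is proportional to $H^{3/2}$, the limit for state-dependent reverse covariances, and the performance attainable with efficiently computable embeddings and denoisers.

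\appendices

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Assume $D<\infty$ and let $n=NL$. Stack the vectors $\bv_j=\bD_j^{1/2}(\bx-\hat\bx_j)+\bz_j$ into $\bv\in\mathbb R^n$, and stack the $\bz_j$ into $\bz$. Given $W$, the map $\bz\mapsto\bv$ is a triangular shift, so $p(\bv\mid W)=\cN(\bz;\mathbf0,\bI)$. The vector $\bv$ determines $\by_N$, which is sufficient for $W$. Thus the final information density is $i=\log[p(\bv\mid W)/p(\bv)]$.

Write $F=F(\bG_N)$. By \eqref{eq:D}, $\E\|\bv\|^2=n+2(D+F)$. The maximum entropy principle gives $F\le\frac n2\log(1+2(D+F)/n)$, which is the first claim.

For the second claim, let $H'=H-H^{3/4}$ and $a=e^{2H'/n}\le e^2$. Define
\[
\ell=\log\frac{p(\bv)}{\cN(\bv;\mathbf0,\bI)},\qquad \xi=\log\frac{\cN(\bv;\mathbf0,a\bI)}{p(\bv)} .
\]
Then $\E\ell=D$. Since $\E e^{-\ell}=\E e^\xi=1$, we also have $\E(-\ell)_+\le1$ and $\E\xi_+\le1$. The definitions give
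\[
i+\ell=\frac{\|\bv\|^2-\|\bz\|^2}2,\qquad i-\xi=H'+\frac{\|\bv\|^2}{2a}-\frac{\|\bz\|^2}2 .
\]
Eliminating $\|\bv\|^2$, we obtain
\[
\ell=\Psi_n(H')+(a-1)(i-H')-a\xi+\tfrac12(a-1)(\|\bz\|^2-n).
\]
By \eqref{eq:var} and \eqref{eq:dec} with $\beta=1/H$, the event $\{i\ge H'\}$ has probability at least $1-\delta-o(1)$. Integrating over it yields
\[
D\ge(1-\delta-o(1))\Psi_n(H')-a-(a-1)\sqrt{n/2}-1 .
\]
Here $\Psi_n(H')\sim\Psi_n(H)\ge H^2/n\to\infty$ and $(a-1)\sqrt n=\cO(H/\sqrt n)$. The claim follows. \qed

\section{Proof of Proposition~\ref{prop:width}}\label{app:width}

Replacing $\bx$ by $\bG^{1/2}\bx$, we may assume $\bG=\bI$. All implied constants in this appendix depend only on $\nu$. Let $\by_t=t\bx+\bb_t$ for $0\le t\le1$, where $\bb$ is a standard Brownian motion independent of $W$. Let $\mathcal Y$ be the $\sigma$-field generated by this observation path. Put $\bmm_t=\E[\bx\mid\by_t]$ and $\bC=\operatorname{Cov}(\bx\mid\by_1)$. Conditioning on $\mathcal Y$ gives the same posterior as conditioning on $\by_1$.

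\emph{1) Decomposition of the information density.} Let $\psi_t(\by)=\log\E\exp(\by^\top\bx-t\|\bx\|^2/2)$. Then $i=\bx^\top\by_1-\|\bx\|^2/2-\psi_1(\by_1)$. It\^o's formula gives $d\psi_t(\by_t)=\bmm_t^\top d\by_t-\frac12\|\bmm_t\|^2dt$. Hence $i=M+Q$, where
\[
M=\int_0^1(\bx-\bmm_t)^\top d\bb_t,\qquad Q=\frac12\int_0^1\|\bx-\bmm_t\|^2dt .
\]
It follows that $\E M^2=2\E Q=2F\le2H$. Since $Q\le\imath-M$, assumption \eqref{eq:var} gives
\begin{equation}\label{eq:Q}
\|(Q-H)_+\|_2=\cO(\sqrt H).
\end{equation}

Define
\[
G=\frac12\int_0^1\|\bmm_1-\bmm_t\|^2dt,\qquad U=(\bx-\bmm_1)^\top\int_0^1(\bmm_1-\bmm_t)\,dt .
\]
Expanding $\|\bx-\bmm_t\|^2$ around $\bmm_1$ shows that
\begin{equation}\label{eq:T}
T:=i-\tfrac12\|\bx-\bmm_1\|^2=M+G+U
\end{equation}
and that $\E[Q\mid\mathcal Y]=G+\frac12\tr\bC$. By \eqref{eq:Q} and conditional Jensen's inequality,
\begin{equation}\label{eq:G}
G\ge0,\qquad \E G=J,\qquad \|(G-H)_+\|_2=\cO(\sqrt H).
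\end{equation}
The integral in $U$ is $\mathcal Y$-measurable and has squared norm at most $2G$. Therefore
\begin{equation}\label{eq:U}
\E U^2\le2\,\E\big[\|\bC\|_FG\big]\le2\sqrt V\,\|G\|_2=\cO(H\sqrt V).
\end{equation}

\emph{2) Integration by parts.} Given $W$, the variable $T$ is a smooth function of $\bb_1$. Since $\nabla\psi_1=\bmm_1$ and $\nabla^2\psi_1=\bC$, its gradient is the bounded vector $(\bI+\bC)(\bx-\bmm_1)$.

We use the Gaussian duality formula~\cite[Sec.~1.3]{nua}: for a smooth $f$ with bounded gradient and a bounded adapted process $\mathbf u$,
\[
\E\Big[f(\bb_1)\int_0^1\mathbf u_t^\top d\bb_t\Big]=\int_0^1\E\big[\nabla f(\bb_1)^\top\mathbf u_t\big]\,dt .
\]
Applying it conditionally on $W$ gives
\[
\E[TM]=\int_0^1\E\big[(\bx-\bmm_1)^\top(\bI+\bC)(\bx-\bmm_t)\big]\,dt=\E\tr\bC+V .
\]
The last equality follows by conditioning on $\mathcal Y$. Together with \eqref{eq:T}, this yields
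\begin{equation}\label{eq:V}
V\le2H+\E[GM]+\sqrt{2H}\,\|U\|_2 .
\end{equation}
By \eqref{eq:G} and \eqref{eq:U}, the right side is $\cO(H^{3/2}+HV^{1/4})$. Solving for $V$, we obtain
\begin{equation}\label{eq:crude}
V=\cO(H^{3/2}),\qquad\|U\|_2=\cO(H^{7/8}).
\end{equation}

\emph{3) The sharp constant.} Let $M'$ be the stochastic integral defining $M$, stopped when its quadratic variation reaches $2H$. Then $\E(M-M')^2=2\E(Q-H)_+=\cO(\sqrt H)$. Put $g=\min(G/H,1)$ and $q=\E g$. By \eqref{eq:G},
\[
q=J/H+\cO(H^{-1/2}),\qquad \E[GM]=H\,\E[gM']+\cO(H^{5/4}).
\]
By the Dambis--Dubins--Schwarz theorem, $M'$ is the value of a Brownian motion at a stopping time bounded by $2H$. It is therefore dominated in convex order by $\sqrt{2H}Z$, where $Z\sim\cN(0,1)$. Since $0\le g\le1$, for every real $\lambda$,
\[
\E[gM']\le\lambda q+\E(M'-\lambda)_+\le\lambda q+\E(\sqrt{2H}Z-\lambda)_+ .
\]
The infimum over $\lambda$ is $\sqrt{2H}\,\cU(q)$; for $0<q<1$ it is attained at $\lambda=-\sqrt{2H}\,\Phi^{-1}(q)$. Substituting into \eqref{eq:V} gives
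\[
V\le\sqrt2\,H^{3/2}\,\cU(q)+\cO(H^{11/8}).
\]
Uniform continuity of $\cU$ now proves \eqref{eq:width}.

\emph{4) The terminal condition.} Take $\bG=\bG_N$, $\beta=H^{-1/8}$, and $\mathcal E=\{p(W\mid\by_1)\ge\beta\}$. On $\mathcal E$ we have $\bC\succeq\beta(\bx-\bmm_1)(\bx-\bmm_1)^\top$, and hence
\[
T\ge\imath+\log\beta-\|\bC\|_F/(2\beta).
\]
Using $G\ge0$ and \eqref{eq:T},
\[
J\ge\E[G\mathbf1_{\mathcal E}]\ge H\Pr(\mathcal E)-\sqrt{\nu H}+\log\beta-\frac{\sqrt V}{2\beta}-\|M\|_2-\|U\|_2 .
\]
Equations \eqref{eq:dec} and \eqref{eq:crude} give \eqref{eq:end}. \qed

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

Give each message a label $k(w)$ and each label a power $P_k>0$. Draw $\bx(w)\sim\cN(\mathbf0,P_{k(w)}\bI)$ independently over $w$. At scalar SNR $\gamma$, use the normalized observation $\by=\sqrt\gamma\,\bx+\bz$, and set
\[
i^\circ(w)=\log\frac{\cN(\by;\sqrt\gamma\,\bx(w),\bI)}{\cN(\by;\mathbf0,(1+\gamma P_{k(w)})\bI)},\qquad i^\circ=i^\circ(W),\qquad k=k(W).
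\]
Expectations in this appendix include the random embedding. Diagonalizing a quadratic form in each coordinate shows that, given $W$, $i^\circ$ has the law of
\begin{equation}\label{eq:law}
\frac L2\log(1+\gamma P_k)+\sqrt{\frac{\gamma P_k}{1+\gamma P_k}}\sum_{l=1}^LZ_lZ_l',
\end{equation}
where all $Z_l,Z_l'$ are independent standard normal variables. The following lemma is a standard random coding estimate.

\begin{lemma}\label{lem:rc}
We have $|\E F(\gamma\bI)-\E\min(i^\circ,\imath)|\le H(k)+1$, where $H(k)$ is the entropy of the label. For $\tau>0$, the probability that some $w\ne W$ passes the test $i^\circ(w)>\tau-\log p(w)$ is at most $e^{-\tau}$.
\end{lemma}

\begin{proof}
For each embedding, $I(W;\by\mid k)\le F\le I(W;\by\mid k)+H(k)$. The conditional information density given $k$ is at most $\imath$. It also equals $i^\circ+\xi$, where $\xi=\log[\cN(\by;\mathbf0,(1+\gamma P_k)\bI)/p(\by\mid k)]$ satisfies $\E\xi_+\le\E e^\xi=1$. This gives the upper estimate.

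For the lower estimate, average $p(\by\mid k)$ over the other codewords and apply Jensen's inequality:
\[
\E\,I(W;\by\mid k)\ge-\E\log\big(p(W\mid k)+e^{-i^\circ}\big)\ge\E\min(i^\circ,\imath)-H(k)-\log2 .
\]
Finally, for $w\ne W$ we have $\E[e^{i^\circ(w)}\mid W,\by]=1$. Markov's inequality and a union bound give the last claim.
\end{proof}

We decode to a message passing the test. By \eqref{eq:var}, $\max_wp(w)\le\max(4\nu/H,e^{-H/2})\to0$. We will also use the following consequence of $D\ge0$: if the random design is $\delta$-decodable with probability at least $\theta$, then some $\delta$-decodable realization has $D\le\E D/\theta$.

\subsection{Proof of Part (a)}

Use a single label with power $1$, and parameterize the SNR by $r=\frac L2\log(1+\gamma)$. By \eqref{eq:law}, $i^\circ$ is independent of $W$, with mean $r$ and variance at most $2r$.

Stop at $R=H+A\sqrt H\le2H$, and take $\tau=\sqrt H$. For a large constant $A$, Chebyshev's inequality and Lemma~\ref{lem:rc} bound the average error probability by $\delta/2$. The design is then $\delta$-decodable with probability at least $1/2$. It remains to bound $\E D$ for posterior mean denoisers.

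Let $f(r)=\E F$ and $u=1-f'$. We have $f'=(1+\gamma)\E\tr\bK/L$, and linear estimation shows that $0\le f'\le1$. Since $\tr\bK$ is nonincreasing, $f''\le2/L$. Thus $\tilde u(r)=u(r)+2r/L$ is nondecreasing. By \eqref{eq:Dj}, a step from $r=a$ to $r=b$ has average cost
\begin{equation}\label{eq:cell}
f'(a)\frac L2\big(e^{2(b-a)/L}-1\big)-f(b)+f(a)\le\Psi_L(b-a)+\int_a^b\big(u(r)-u(a)\big)\,dr .
\end{equation}

Put $x(r)=R+\sqrt H-r$. The variable $i^\circ-\imath$ has mean $r-H$ and variance $\cO(H)$. Its expected positive part is $\cO(\sqrt H)$ for all $r\le R$, and is $\cO(H/(H-r))$ for $r<H$. Lemma~\ref{lem:rc} therefore gives
\begin{equation}\label{eq:intu}
\int_0^ru=r-f(r)\le\E(i^\circ-\imath)_++1=\cO\big(H/x(r)\big).
\end{equation}
If $x(r)\ge2\sqrt H$, average $\tilde u$ over $[r,r+x(r)/2]$ and use \eqref{eq:intu}. Otherwise use $u\le1$. In both cases,
\begin{equation}\label{eq:u}
0\le\tilde u(r)=\cO\big(H/x(r)^2+H/L\big).
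\end{equation}

Let $m=\lceil N/2\rceil$. Take the union of the uniform grid $\{lR/m\}_{l=0}^m$ and the points
\[
r_l=\big(R+\sqrt H-\sqrt H\,m^2/l^2\big)_+,\qquad l=1,\dots,m.
\]
Since $r_m=R$, there are at most $N$ steps. The terms $\Psi_L(b-a)$ in \eqref{eq:cell} sum to $\cO(H^2/(Lm))$. The integrals over cells in $[0,r_1]$ sum to at most $\int_0^{r_1}u=\cO(\sqrt H/m^2)$.

Cells in $[r_l,r_{l+1}]$ have length at most $d_l=\min(R/m,\,2\sqrt Hm^2/l^3)$. The remaining integrals therefore sum to at most
\[
\sum_{l=1}^{m-1}d_l\big(\tilde u(r_{l+1})-\tilde u(r_l)\big).
\]
Replacing $\tilde u(r_l)$ by zero whenever $r_l=0$ can only increase this sum. By \eqref{eq:u}, the resulting values lie in $[0,B_l]$, where $B_l=B(l^4/m^4+H/L)$ for a constant $B$. Since $d_l$ is nonincreasing, summation by parts bounds the sum by
\[
d_1B_1+\sum_{l=1}^{m-1}d_l(B_{l+1}-B_l)=\cO\Big(\frac{H^2}{Lm}+\frac{\sqrt H}m\Big).
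\]
This proves (a).

\subsection{Proof of Part (b)}

Fix $0<\delta'<\delta$. Since $\max_wp(w)\to0$, there is a set $\mathcal A$ of messages with $p(\mathcal A)=\delta'+o(1)$. Map $\mathcal A$ to $\mathbf0$, and use independent $\cN(\mathbf0,\bI)$ codewords on its complement.

Take $N$ equal steps in $r$ up to $R=H+A\sqrt H$, where $A\to\infty$ slowly enough that $A\sqrt H=o(H^2/L)$. Given $W\notin\mathcal A$, the conditional surprisal is within $\cO(\sqrt H)$ of $H$ in $L^2$. Applying Lemma~\ref{lem:rc} to this conditional source, with $\tau=\sqrt H$, shows that its average error probability is $o(1)$ and that
\[
\E F(\gamma_N\bI)\ge(1-p(\mathcal A))H-\cO(\sqrt H).
\]
In particular, the design is $\delta$-decodable with probability $1-o(1)$.

In the coordinates of \eqref{eq:fwd}, set $\hat\bx_1=\mathbf0$. For $j\ge1$, set $\hat\bx_{j+1}=\by_j/(1+\gamma_j)$ if $\|\by_j\|^2\ge L\gamma_j(1+\gamma_j/2)$, and $\hat\bx_{j+1}=\mathbf0$ otherwise. Averaged over the embedding, $\by_j$ has law $\cN(\mathbf0,\gamma_j\bI)$ on $\mathcal A$ and $\cN(\mathbf0,\gamma_j(1+\gamma_j)\bI)$ off $\mathcal A$. The $\gamma_j$ are bounded and $L\gamma_1^2=\Omega(\sqrt H)$. Chi-square tail bounds show that the test misclassifies with probability $e^{-\Omega(\sqrt H)}$. The fourth moments of the prediction errors are polynomial in $H$, so misclassification contributes $o(1)$ to \eqref{eq:D}.

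With correct classification, the energy in \eqref{eq:D} is zero on $\mathcal A$. Off $\mathcal A$, the linear denoiser has mean energy $\frac L2\sum_j\frac{\gamma_j-\gamma_{j-1}}{1+\gamma_{j-1}}=\Psi_{NL}(R)+R$. Hence
\[
\E D\le(1-p(\mathcal A))\Psi_{NL}(R)+\cO(A\sqrt H)=(1-\delta'+o(1))\Psi_{NL}(H).
\]
Letting $\delta'\uparrow\delta$ proves (b).

\subsection{Proof of Part (c)}

Take $k(w)=\lfloor-\log p(w)\rfloor+1$ and $P_k=2k/L$. The label is a positive integer with mean at most $H+1$, so $H(k)=\cO(\log H)$. For fixed real $s$, put $\gamma(s)=1+s\sqrt{2/H}$.

The first term in \eqref{eq:law} is $\gamma k-\cO(k^2/L)$, and $\E k^2/L=o(\sqrt H)$. Moreover, $k/H\to1$ in $L^2$. The second term in \eqref{eq:law}, divided by $\sqrt{2H}$, has bounded second moment and converges in law to $Z\sim\cN(0,1)$. Thus $(i^\circ-\imath)/\sqrt{2H}$ is uniformly integrable and converges in law to $s+Z$. Lemma~\ref{lem:rc} gives
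\[
h_H(s):=\frac{\E F(\gamma(s)\bI)-H}{\sqrt{2H}}\ \longrightarrow\ h(s):=\E\min(0,s+Z).
\]
Each $h_H$ is concave and $h$ is differentiable. Hence $h_H'(s)\to h'(s)=1-\Phi(s)$.

Fix real numbers $s_1\le\dots\le s_N$ with $s_N>s_\delta$. Use $\gamma_j=\gamma(s_j)$ and posterior mean denoisers. For $j\ge2$, \eqref{eq:Dj} gives
\[
\frac{\E D_j}{\sqrt{2H}}=(s_j-s_{j-1})h_H'(s_{j-1})-h_H(s_j)+h_H(s_{j-1})
\ \longrightarrow\ \int_{s_{j-1}}^{s_j}\big(\Phi(s)-\Phi(s_{j-1})\big)ds .
\]
For the first step, comparison with $\hat\bx_1=\mathbf0$ gives
\[
\frac{\E D_1}{\sqrt{2H}}\le\frac{\gamma_1\E k-\E F(\gamma_1\bI)}{\sqrt{2H}}\ \longrightarrow\ s_1-h(s_1)=\int_{-\infty}^{s_1}\Phi(s)\,ds .
\]

Finally, take $\tau=\log H$. For a given embedding, the probability that the true message fails the test is $\sum_wp(w)\theta_w$, where $\theta_w\in[0,1]$ depends only on the codeword $\bx(w)$. Its mean tends to $1-\Phi(s_N)<\delta$, and its variance is at most $\max_wp(w)\to0$. The probability that a wrong message passes has mean at most $1/H$. The design is therefore $\delta$-decodable with probability $1-o(1)$. Letting $s_N\downarrow s_\delta$ and optimizing the other points proves (c). \qed

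\end{document}
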